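\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\average}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ev}{^{\mathrm e}}
\newcommand{\od}{^{\mathrm o}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Scalability without a coarse space]{Schwarz methods for a
hybridizable discontinuous Galerkin discretization of the heat equation:
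the limit of scalability without a coarse space}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Schwarz methods without a coarse space are known to be scalable for
parabolic problems if the time step $\tau$ is $O(H^2)$, where $H$ is the
subdomain diameter. We show that the actual limit is $\tau\approx H$. We
consider the heat equation with shape-regular subdomains, a hybridizable
interior penalty method of degree $k$ on a quasi-uniform mesh of size
$h\le\sqrt\tau$, and discontinuous Galerkin time stepping of any degree.
We construct a Schwarz method with one subdomain solve and one exchange
between neighbors per time step, which is stable without an upper bound
on $\tau$. Let $H/h$ and $k$ be bounded and $H^2\ll\tau\le H$. For zero
initial value and sources that start from rest and have $m$ square
integrable time derivatives, the distance to the fully implicit solution
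is $O((\tau/H)^{2m+1})$. We prove that no time stepping method with a
bounded number of neighbor exchanges per step has a better worst-case
order. If $\tau\le H^{1+\varepsilon}$ and the source is smooth in time,
any prescribed order in $\tau$ can be kept at positive times, even for
$L^2$ initial values. In two dimensions, with interfaces of length
comparable to $H$, a multilevel transmission condition gives the same
bounds for arbitrary $H/h$, up to powers of $\log(H/h)$.
\end{abstract}

\maketitle

\section{Introduction}

Consider the heat equation
\begin{equation}\label{eq:pde}
\begin{array}{rcll}
\partial_t u-\Delta u&=&f&\text{in }\Omega\times(0,T],\\
u&=&0&\text{on }\partial\Omega\times(0,T],\\
u(\cdot,0)&=&u_0&\text{in }\Omega.
\end{array}
\end{equation}
Once space is discretized, with mass matrix $M_h$ and stiffness matrix
$A_h$, an implicit method with time step $\tau$ leads to a sequence of
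linear systems. For backward Euler they are
\begin{equation}\label{eq:lin}
\big(\tau^{-1}M_h+A_h\big)\boldsymbol u_n
=\tau^{-1}M_h\boldsymbol u_{n-1}+\boldsymbol f_n .
\end{equation}

A one-level Schwarz method treats \eqref{eq:lin} by solving problems on
subdomains of diameter $H$ and exchanging data between neighbors. It has
no coarse problem, and hence no global communication. Cai \cite{cai}
showed that additive Schwarz methods need no coarse space if
$\tau=O(H^2)$. Optimized Schwarz methods (OSM) use Robin transmission
conditions \cite{lions,gander}, and were studied for parabolic problems in
\cite{qinxu}. For the hybridizable interior penalty (IPH) method with mesh
size $h$ and degree $k$, Gander and Hajian \cite{GH} proved the
contraction factors
\[
1-O\big(\sqrt{h/H}/k\big)\ \text{ for }\tau=O(H^2),\qquad
1-O\big(\sqrt h/k\big)\ \text{ for }\tau=O(H).
\]
Under \emph{weak scaling}, that is, $H\to0$ with $H/h$ and $k$ bounded,
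this means $O(1)$ iterations per step in the first case and $O(H^{-1/2})$
in the second. The restriction $\tau=O(H^2)$ looks unavoidable, because
the Green's function of $\tau^{-1}-\Delta$ extends over $\sqrt\tau/H$
subdomains.

This argument, however, concerns one system \eqref{eq:lin} with an
arbitrary right-hand side. A simulation only needs an accurate trajectory,
and information has many time steps in which to travel. We therefore ask
how closely the fully implicit solution can be followed with a bounded
number of neighbor exchanges per step. We answer this for weak scaling.
For $u_0=0$ and sources that start from rest and have $m$ time derivatives
in $L^2$, the best possible worst-case error is of exact order
\[
(\tau/H)^{2m+1}\qquad\text{for }H^2\ll\tau\le H .
\]
It is attained by a single Robin solve per subdomain and step, with a
Robin parameter proportional to $H/\tau$ and Robin data predicted by a
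short recurrence. As a consequence, an error $O(\tau^\varrho)$ with
$0<\varrho\le m+\frac12$ is achievable if and only if
\[
\tau=O\big(H^{(2m+1)/(2m+1-\varrho)}\big).
\]
For example, one time derivative of $f$ permits first order up to
$\tau\approx H^{3/2}$. The exponent tends to one as $m$ grows.

Methods that do not iterate within a time step have a long history. The
overlapping scheme of \cite{blr} relies on decay across the overlap, and
the scheme of \cite{dawson} computes interface fluxes explicitly on a
strip. Both need a width of at least the order of $\sqrt\tau$. See
\cite{dryjatu} for another non-overlapping scheme. For two subdomains,
Burman et al.\ \cite{burman1} proved nearly first order convergence with
one Robin exchange per step. A correction step gives second order under an
assumption that is verified for a special geometry \cite{burman2}. Our
concern is the dependence on $H$, and here the closest precursor is the
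scheme of Du Fort and Frankel \cite{dufort}. Viewed as a method with one
unknown per subdomain, it is stable for all $\tau$ and has a consistency
error of order $\tau^2/H^2$. It therefore converges for $\tau=o(H)$, but
loses even first order once $\tau\gg H^2$. One-level methods can also be
scalable when boundary conditions act on every subdomain, see
\cite{ciaramella}. That mechanism is not used here, and almost all of our
subdomains may be floating.

Several tools come from elsewhere. Our predictor is Brown's exponential
smoothing \cite{brown}, applied to increments. Testing with a filtered
solution is the multiplier technique of control theory \cite{zames}, and
is related to the space-time analysis of Robin methods in \cite{engstrom}.
For operator-valued Robin parameters see \cite{claeys}, and for norms
built from piecewise constants see \cite{oswald}. The lower bound is a
quantitative domain of dependence argument in the spirit of \cite{cfl}.

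Section \ref{sec:iph} describes the discretization. In Section
\ref{sec:osm} we define the method and analyze it. The main results are
Theorem \ref{thm:main}, Theorem \ref{thm:lower} and Corollary
\ref{cor:limit}. Some technical estimates are proved in Appendix
\ref{sec:app}.

\section{The IPH method}\label{sec:iph}

We use the spatial discretization of \cite{GH}, written with a
double-valued interface unknown.

\subsection{Notation and domain decomposition setting}
Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a Lipschitz polytope,
and let $\mathcal T_h$ be a conforming, shape-regular and quasi-uniform
simplicial mesh of size $h$. We split $\Omega$ into non-overlapping
subdomains $\Omega_1,\dots,\Omega_{N_s}$, which are unions of elements and
have diameter at most $H$. We assume that they are \emph{shape-regular}:
the sets $H^{-1}\overline\Omega_i$ are images of the closed unit ball
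under uniformly bi-Lipschitz maps. Cross-points are allowed.

The union of the faces shared by $\Omega_i$ and $\Omega_j$ is
$\Gamma_{ij}$, and $\Gamma_i:=\bigcup_j\Gamma_{ij}$. The elements of
$\Omega_i$ form $\mathcal T_i$, and its interior faces form
$\mathcal E_i^0$. Let $V_h$ and $\Lambda_i$ be the spaces of discontinuous
piecewise polynomials of degree at most $k\ge1$ on $\mathcal T_h$ and on
$\Gamma_i$, and let $\Lambda:=\prod_i\Lambda_i$. We write $(\cdot,\cdot)$
and $\|\cdot\|$ for the inner product and norm of both $L^2(\Omega)$ and
$\prod_iL^2(\Gamma_i)$. Gradients are taken piecewise. Every
$\varphi\in\Lambda$ is the orthogonal sum of an even and an odd part,
\[
\varphi\ev_i:=\tfrac12(\varphi_i+\varphi_j),\qquad
\varphi\od_i:=\tfrac12(\varphi_i-\varphi_j)\qquad\text{on }\Gamma_{ij}.
\]

\subsection{Hybridizable formulation}
Let $\mu=\alpha k^2/h$, and let $\average\cdot$ and $\jump\cdot$ be the
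usual average and normal jump. For $U=(u,\lambda)$ and $V=(v,\varphi)$ in
$V_h\times\Lambda$, with $\lambda=\varphi=0$ on $\partial\Omega$, set
\begin{align*}
b(U,V):=\sum_{i}\Big[&\int_{\mathcal T_i}\nabla u\cdot\nabla v
-\int_{\mathcal E_i^0}\big(\average{\nabla u}\cdot\jump v
+\average{\nabla v}\cdot\jump u\big)\\
&+\int_{\mathcal E_i^0}\Big(\frac\mu2\jump u\cdot\jump v
-\frac1{2\mu}\jump{\nabla u}\jump{\nabla v}\Big)
+\int_{\partial\Omega_i}\mu(u_i-\lambda_i)(v_i-\varphi_i)\\
&-\int_{\partial\Omega_i}\big(\partial_{n_i}u_i\,(v_i-\varphi_i)
+\partial_{n_i}v_i\,(u_i-\lambda_i)\big)\Big].
\end{align*}
We fix $\alpha$ sufficiently large. The inverse trace inequality then
gives the standard equivalence, uniform in $h$ and $k$ (see
\cite[Section 2.3]{GH}),
\begin{equation}\label{eq:coer}
|U|^2:=b(U,U)\simeq\|\nabla u\|^2+\mu\sum_i
\big(\|\jump u\|^2_{\mathcal E_i^0}
+\|u_i-\lambda_i\|^2_{\partial\Omega_i}\big).
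\end{equation}
The numerical flux $q\in\Lambda$ of $U$ is
$q_i:=\partial_{n_i}u_i+\mu(\lambda_i-u_i)$. It satisfies
$b(U,(0,\varphi))=(q,\varphi)$. Taking $\varphi=q$ and using the
Cauchy--Schwarz inequality for $b$, we find
\begin{equation}\label{eq:flux}
\|q\|^2\le\mu\,|U|^2 .
\end{equation}

\subsection{Time discretization}
Let $t_n=n\tau$, $I_n=(t_{n-1},t_n)$ and $T=t_N$. Since we are interested
in large time steps, we assume throughout that
\[
\tau\ge h^2 .
\]
Discrete functions are polynomials of degree at most $\nu\ge0$ in time on
each $I_n$, and are zero for $t<0$. A subscript $T$ on an inner product,
bilinear form or norm indicates integration over $(0,T)$, in the $L^2$
sense for norms. An operator that acts on time only and is bounded for
scalar functions has the same bound in $\|\cdot\|_T$ and in $|\cdot|_T$.
Let $\zeta$ be the delay, $(\zeta a)(t)=a(t-\tau)$, and let $B:=I-\zeta$.

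The discontinuous Galerkin time derivative $D$ is defined by
\[
\int_{I_n}(Da)\,v=\int_{I_n}a'v
+\big(a(t_{n-1}^+)-a(t_{n-1}^-)\big)v(t_{n-1}^+),
\qquad v\in\mathbb P^\nu(I_n),
\]
see \cite[Chapter 12]{thomee}. The case $\nu=0$ is backward Euler. We have
$\tau D=D_0-D_1\zeta$, where $D_0$ and $D_1$ are fixed matrices acting
within each step. We will use that
\begin{equation}\label{eq:D}
(Da,a)_T\ge\tfrac12\|a(T^-)\|^2+\tfrac12\|a(0^+)\|^2,\qquad
\|\tau D\|+\|Y\|\le C,
\end{equation}
where $Y:=B(\tau D)^{-1}$. The first inequality is integration by parts.
Testing with $(t-t_{n-1})a'$ and then with $1$ shows that $D_0$ is
invertible. If $\tau Da=g$, then $a=a(t_{n-1}^-)+D_0^{-1}g$ on $I_n$, and
$a(t_n^-)-a(t_{n-1}^-)$ is the mean of $g$ over $I_n$. This gives the
bound on $Y$.

Let $\mathbf 1$ be the function equal to one for $t>0$, and let
$\iota:=D\mathbf 1$. Then $\iota$ is supported in $I_1$,
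$(\iota,v)_T=v(0^+)$ and $\|\iota\|_T^2\le C/\tau$. In discrete equations
we replace $u_0$ and $f$ by their $L^2$ projections. The subdomain
equations read
\begin{equation}\label{eq:sub}
(Du,v)+b(U,V)=(f_h,v)+(q,\varphi)
\qquad\forall\,V=(v,\varphi)\in V_h\times\Lambda
\end{equation}
for almost every $t$, with $f_h=\iota u_0+f$. They determine $u_i$ from
$\lambda_i$; for $v=0$ they hold by the definition of $q$. The
\emph{fully implicit solution} $U^*=(u^*,\lambda^*)$ satisfies
\eqref{eq:sub} and the continuity conditions
\begin{equation}\label{eq:cont}
\lambda\od=0,\qquad q\ev=0 .
\end{equation}
It is what one obtains by solving every global system exactly.

Unless stated otherwise, constants $c$ and $C$ depend only on the
regularity constants of the mesh and the decomposition, on $\alpha$ and
$\nu$, and on the integers $r$ and $m$ below. They do not depend on $h$,
$k$, $H$, $\tau$, $T$ or $N_s$.

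\section{Optimized Schwarz time stepping for IPH}\label{sec:osm}

\subsection{Definition of the method}
In our notation, the OSM of \cite{GH} with parameter $\gamma$ sets
$p\lambda_i+q_i$ equal to the previous iterate of $p\lambda_j-q_j$ on
$\Gamma_{ij}$, where $p=(2\gamma-1)\mu$. We keep these subdomain problems
but solve them only once per step. We also allow $p$ to be replaced by a
symmetric positive definite operator $P$ on $\Lambda$ that acts separately
on each $\Gamma_{ij}$, and in the same way on both sides. A superscript
$n$ denotes the restriction to $I_n$, translated to a reference interval.

\begin{algorithm}\label{algo}
Choose $P$, an integer $r\ge2$ and a time scale $\theta\ge\tau$. Set
$\delta:=\tau/\theta$, $\beta:=1/(1+\delta)$, and $z^n=g^n=0$ for $n\le0$.
For $n=1,2,\dots$ every subdomain does the following.
\begin{enumerate}
\item Predict the Robin data,
\[
g^n=\sum_{l=1}^{r}\binom rl(-\beta)^l\,(z^{n-l}-g^{n-l})
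-\sum_{l=1}^{r+1}\binom{r+1}l(-1)^l z^{n-l}.
\]
\item Solve \eqref{eq:sub} on $\Omega_i\times I_n$ with
$P\lambda_i^n+q_i^n=g_i^n$ on $\Gamma_i$.
\item Exchange data with the neighbors, and set
\[
z_i^n=\tfrac12\big(g_i^n+P\lambda_j^n-q_j^n\big)
\quad\text{on }\Gamma_{ij}.
\]
\end{enumerate}
\end{algorithm}

The second step is well-posed. Indeed, for zero data, testing with $U$
gives $|U|=0$ and $\lambda=0$, and then $u=0$ by \eqref{eq:coer}. With a
small constant $c_0\in(0,1]$, we choose
\begin{equation}\label{eq:par}
\ell:=\min\{H,\sqrt\tau\},\qquad p:=c_0\frac\ell\tau,\qquad
\theta:=\frac{\chi}{c_0^2}\,\frac{\tau^2}{\ell^2}
=\frac{\chi}{c_0^2}\max\Big\{\tau,\frac{\tau^2}{H^2}\Big\}.
\end{equation}
Note that $h\le\ell\le H$. There are two choices of $P$ and $\chi\ge1$.

\smallskip\noindent
\textbf{(R) Robin condition.} For $d=2,3$, let $P:=pI$ and
$\chi:=k^2\ell/h$.

\smallskip\noindent
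\textbf{(M) Multilevel condition.} Let $d=2$, and assume that the
connected components of all $\Gamma_{ij}$ have length at least $cH$. Cut
them at mesh vertices into arcs of length $\simeq\ell$. Bisect the arcs
repeatedly by number of edges, leaving single edges unchanged, until after
$J$ rounds only single edges remain. The arcs of level $j\le J$ have
length $\simeq\ell_j:=2^{-j}\ell$. In particular $\ell_J\simeq h$ and
$J+1\simeq1+\log(\ell/h)$. Let $Q_j$ be the $L^2$ projection onto
functions that are constant on each arc of level $j$, and let
$Q_{J+1}:=I$. Then
\[
P:=pQ_0+(J+1)\sum_{j=0}^J\ell_j^{-1}(Q_{j+1}-Q_j),\qquad
\chi:=k^2(J+1).
\]
This operator does not couple different interfaces, so it involves no
coarse problem.

\smallskip
For the analysis we introduce the high-pass and low-pass filters
\[
F:=B(B+\delta)^{-1},\qquad
L:=I-F=\delta(B+\delta)^{-1}=(1-\beta)\sum_{n\ge0}\beta^n\zeta^n,
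\]
and the interface variables
\[
y:=P^{1/2}\lambda\ev+P^{-1/2}q\od,\qquad
\xi:=P^{1/2}\lambda\od+P^{-1/2}q\ev .
\]
In Algorithm \ref{algo} we have $z=P^{1/2}y$ and $g-z=P^{1/2}\xi$. The
first step says that $(I-\beta\zeta)^r(z-g)=B^{r+1}z$. Since
$I-\beta\zeta=\beta(B+\delta)$, the algorithm is equivalent to
\eqref{eq:sub} together with
\begin{equation}\label{eq:tc}
\xi+\sigma BF^r y=0,\qquad\sigma=(1+\delta)^r .
\end{equation}
The exact conditions \eqref{eq:cont} are \eqref{eq:tc} with $\sigma=0$.

\begin{remark}[On the choice of $p$]
The following heuristic motivates \eqref{eq:par}. Without the factor
$\sigma F^r$, and for $P=pI$, condition \eqref{eq:tc} reads
$q\ev\approx-p\tau\,\partial_t\lambda\ev$ and
$\lambda\od\approx-(\tau/p)\,\partial_tq\od$. The interface thus has an
artificial heat capacity $p\tau$, and the flux has a relaxation time
$\tau/(pH)$. If the capacity is to stay below that of a subdomain, the
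best choice is $p\approx H/\tau$, with relaxation time $\tau^2/H^2$. The
filter removes both effects from motions slower than $\theta$. In the
notation of \cite{GH}, (R) corresponds for $\tau\ge H^2$ to
$\gamma=\frac12\big(1+c_0hH/(\alpha k^2\tau)\big)$.
\end{remark}

Three questions remain.
\begin{enumerate}
\item Is Algorithm \ref{algo} stable, uniformly in the number of
subdomains?
\item How far is its solution from the fully implicit one?
\item Can another method without global communication do better?
\end{enumerate}

\subsection{Analysis of the method}\label{sec:analysis}
Let $\mathcal H^m$ be the space of all $f\in H^m(0,T;L^2(\Omega))$ with
$\partial_t^jf(0)=0$ for $0\le j<m$. The first two questions are answered
by

\begin{theorem}[Stability and error estimate]\label{thm:main}
Let $\tau\ge h^2$, $u_0\in L^2(\Omega)$ and $r\ge2$. Let $U$ be computed
by Algorithm \ref{algo} with the parameters \eqref{eq:par} and either
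\textup{(R)} or \textup{(M)}. There is a constant $c>0$ such that the
following holds if $c_0\le c$.
\begin{enumerate}
\item[(a)] If $0\le m\le r-2$ and $f\in\mathcal H^m$, then
\[
\max_{1\le n\le N}\|(u-u^*)(t_n^-)\|+|U-U^*|_T
\le C\big(\|u_0\|+\theta^{m+1/2}\|\partial_t^mf\|_T\big).
\]
\item[(b)] If $0\le2m\le r-2$, $f\in H^m(0,T;L^2(\Omega))$ and
$T\ge8\theta$, then
\[
\|(u-u^*)(T^-)\|\le C\Big(\frac\theta T\Big)^m
\Big(\|u_0\|+\sum_{j=0}^mT^{j+1/2}\|\partial_t^jf\|_T\Big).
\]
\end{enumerate}
\end{theorem}

Part (a) with $m=0$ expresses stability, and with $u_0=0$ it is an error
estimate. Part (b) needs no compatibility conditions and no starting
procedure. Neither part assumes spatial regularity of the data. For fixed
$c_0$ we have
\[
\theta\le C\Big(\tau+\frac{\tau^2}{H^2}\Big)\times
\begin{cases}
k^2H/h&\text{for (R)},\\
k^2\big(1+\log(H/h)\big)&\text{for (M)}.
\end{cases}
\]
If $\tau\le H^{1+\varepsilon}$, then
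$\tau^2/H^2\le\tau^{2\varepsilon/(1+\varepsilon)}$. So for fixed $T$ and a
source that is smooth in time, (b) gives any prescribed order in $\tau$
once $r$ is large enough, provided $\chi$ grows more slowly than every
power of $1/\tau$.

To answer the third question we specify the competing methods.

\begin{definition}[Local method]
A \emph{local method with $n_e\ge1$ exchanges per step} is a deterministic
algorithm with one processor for each subdomain. In step $n$, processor
$i$ receives the source on $\Omega_i\times I_n$. It takes part in at most
$n_e$ rounds of communication with the subdomains that touch $\Omega_i$,
and then returns an approximation $u_{\rm loc}^n$ of $u^*(t_n^-)$ on
$\Omega_i$. Memory, local work and message size are unrestricted, and the
method may be nonlinear. For $u_0=0$ we define the best worst-case error
\[
e_m:=\inf_{\text{local methods}}\
\sup\big\{\|u_{\rm loc}^N-u^*(T^-)\|:
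f\in\mathcal H^m,\ \|\partial_t^mf\|_T\le1\big\}.
\]
\end{definition}

Algorithm \ref{algo} is a local method with $n_e=1$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $m\ge0$. There are constants $c,c_1>0$, which may depend on $\Omega$
but not on $n_e$, such that
\[
e_m\ge c\,\min\Big\{\frac{\tau}{n_eH},\sqrt T,1\Big\}^{2m+1}
\quad\text{if}\quad
\frac{(n_eH)^2}{c_1}\le\tau\le c_1\min\{1,T\}.
\]
\end{theorem}

\begin{corollary}[Limit of scalability]\label{cor:limit}
Fix $\Omega$, $T$, $m$ and $n_e$. Let $H\to0$ and $\tau\to0$, with
$\tau\ge h^2$ and with $H/h$ and $k$ bounded. Then
\begin{enumerate}
\item[(i)] $e_m\simeq(\tau/H)^{2m+1}$ for
$c_1^{-1}(n_eH)^2\le\tau\le H$;
\item[(ii)] $e_m\to0$ if and only if $\tau/H\to0$;
\item[(iii)] for $0<\varrho\le m+\frac12$, we have $e_m=O(\tau^\varrho)$
if and only if
\[
\tau=O\big(H^{(2m+1)/(2m+1-\varrho)}\big).
\]
\end{enumerate}
The constants depend on the fixed quantities and on the bounds for $H/h$
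and $k$. All upper bounds are attained by Algorithm \ref{algo} with
\textup{(R)} and $r=m+2$.
\end{corollary}

For (M) with fixed $k$ and arbitrary $H/h$, the upper and lower bounds in
the range of (i) differ by at most a factor
$C(1+\log(H/h))^{m+1/2}$.

\medskip
\emph{Proof of Theorem \ref{thm:main}.}
The filter in \eqref{eq:tc} lets the interface produce energy. For
$\tau\gg H^2$, diffusion alone does not control this production, because
$|U|$ vanishes on constants in floating subdomains. We will therefore
measure it by a quadratic form in time, and recover that form from the
time derivative by a second test function. In this proof, $C$ does not
depend on $c_0$. Let
\[
\cB(a):=(Ba,a)_T,\qquad\cQ(a):=(Fa,a)_T,
\]
and let $F^\top$ be the adjoint of $F$ on $(0,T)$.

\begin{lemma}\label{lem:filter}
We have $\cB\ge0$, $\|F\|\le1$, $\|L\|\le1$, $BL=\delta F$, and
\begin{gather}
\max\{\|Fa\|_T^2,\|F^\top a\|_T^2\}\le\cQ(a)\le\|a\|_T^2,\label{eq:Q}\\
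BF^r=B-\delta\sum_{j=1}^rF^j,\qquad
(BF^ra,a)_T\ge\cB(a)-r\delta\,\cQ(a).\label{eq:defect}
\end{gather}
Moreover, $|(F^2Ga,a)_T|\le\|G\|\,\cQ(a)$ if $G$ commutes with $F$.
\end{lemma}

\begin{proof}
Since $\|\zeta\|\le1$, we have $\cB\ge0$ and $\|L\|\le1$. The identity
$BL=\delta F$ holds by definition. It gives
\[
\cQ(a)=\|Fa\|_T^2+(Fa,La)_T=\|Fa\|_T^2+\delta^{-1}\cB(La)\ge\|Fa\|_T^2 .
\]
This inequality implies $\|F\|\le1$, and it is equivalent to
$\|2F-I\|\le1$. Hence it holds for $F^\top$ as well, and \eqref{eq:Q}
follows. The last claim follows from $(F^2Ga,a)_T=(GFa,F^\top a)_T$. In
particular $(F^ja,a)_T\le\cQ(a)$ for all $j\ge1$. Summing
$BF^j=BF^{j-1}-\delta F^j$ over $j$ now proves \eqref{eq:defect}.
\end{proof}

The geometry and the choice \eqref{eq:par} enter only through the next
lemma, which is proved in Appendix \ref{sec:app}.

\begin{lemma}[Interface estimates]\label{lem:interface}
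For \textup{(R)} and \textup{(M)}, every $U\in V_h\times\Lambda$ satisfies
\begin{equation}\label{eq:A1}
\delta\|P^{1/2}\lambda\|^2\le Cc_0\big(\theta^{-1}\|u\|^2+|U|^2\big).
\end{equation}
Every solution of \eqref{eq:sub}, with any discrete $f_h$, satisfies
\begin{equation}\label{eq:A2}
\delta\|P^{-1/2}q\|_T^2\le Cc_0\big(|U|_T^2+\tau\|f_h\|_T^2\big).
\end{equation}
\end{lemma}

We prove stability in the seminorm
\[
\tn U^2:=\max_{1\le n\le N}\|u(t_n^-)\|^2+|U|_T^2
+\theta^{-1}\|Fu\|_T^2+\delta\|Fy\|_T^2 ,
\]
and we allow a perturbation of the transmission condition.

\begin{proposition}[Stability]\label{prop:stab}
Let $0\le\sigma\le2^r$. Let $U$ satisfy \eqref{eq:sub} and
\begin{equation}\label{eq:pert}
\xi+\sigma BF^ry=\psi,
\end{equation}
where $f_h=\iota u_0+Ff_1$ and $\psi=\delta F\psi_1$. If $c_0$ is small
enough, then
\[
\tn U\le C\cD,\qquad
\cD^2:=\|u_0\|^2+\theta\|f_1\|_T^2+\delta\|\psi_1\|_T^2 .
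\]
\end{proposition}

\begin{proof}
Set
\[
X^2:=|U|_T^2+\theta^{-1}\cQ(u),\qquad
Z^2:=\delta\,\cQ(y\ev)+\delta\|y\od\|_T^2\ge\delta\,\cQ(y).
\]
We have $\cQ(a)=\|Ra\|_T^2$, where $R=(\frac12(F+F^\top))^{1/2}$ acts on
time only and $\|R\|\le1$. We apply \eqref{eq:A1} to $RU$ and integrate in
time to bound the first term of $Z^2$. For the second term we use
\eqref{eq:A2} and $\tau\|f_h\|_T^2\le C\cD^2$. This gives
\begin{equation}\label{eq:Z}
Z^2\le Cc_0\,(X^2+\cD^2).
\end{equation}

We first test \eqref{eq:sub} with $U$. Since $(q,\lambda)=(\xi,y)$,
\[
(Du,u)_T+|U|_T^2+\sigma(BF^ry,y)_T
=(u_0,u(0^+))+(f_1,F^\top u)_T+\delta(\psi_1,F^\top y)_T .
\]
By \eqref{eq:D}, \eqref{eq:Q} and \eqref{eq:defect},
\begin{equation}\label{eq:test1}
\|u(T^-)\|^2+|U|_T^2+\sigma\cB(y)\le C\,(Z^2+\cD X+\cD^2).
\end{equation}

To control $\cQ(u)$ we use the operator
\[
M:=LY=\theta^{-1}FD^{-1}.
\]
It is bounded by \eqref{eq:D}, it commutes with $\zeta$, and
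$BM=\delta FY$. We apply $M$ to \eqref{eq:sub} and test again with $U$:
\begin{equation}\label{eq:mult}
\theta^{-1}\cQ(u)=-b(MU,U)_T+(Mf_h,u)_T
+(M\xi\ev,y\ev)_T+(My\od,\xi\od)_T .
\end{equation}
The first term on the right is at most $C|U|_T^2$.

In the second term, $(MFf_1,u)_T=(Mf_1,F^\top u)_T\le C\cD X$. The
function $M\iota=\theta^{-1}F\mathbf 1$ equals $\theta^{-1}\beta^n$ on
$I_n$. From $u=Fu+\delta B^{-1}Fu$ we get
$\|u\|_{I_n}\le\|Fu\|_{I_n}+\delta\sqrt n\,\|Fu\|_T$ for the norm in
$L^2(I_n;L^2(\Omega))$. Since $\sum_n\beta^{2n}\le C\delta^{-1}$ and
$\sum_n\sqrt n\,\beta^n\le C\delta^{-3/2}$,
\[
(M\iota\,u_0,u)_T\le C\theta^{-1}(\tau/\delta)^{1/2}\|u_0\|\,\|Fu\|_T
\le C\cD X .
\]

For the third term, \eqref{eq:pert} and Lemma \ref{lem:filter} give
\[
(M\xi\ev,y\ev)_T=\delta(M\psi_1\ev,F^\top y\ev)_T
-\sigma\delta(YF^{r+1}y\ev,y\ev)_T\le C(\cD Z+Z^2).
\]

For the fourth term let $a:=My\od$. Then $\|a\|_T\le C\|y\od\|_T$ and
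$\|Ba\|_T\le C\delta\|y\od\|_T$. By \eqref{eq:pert} and the identity in
\eqref{eq:defect},
\[
(a,\xi\od)_T\le C(\cD Z+Z^2)-\sigma(a,By\od)_T .
\]
Expanding $\cB(a+y\od)\ge0$ shows that
\[
-(a,By\od)_T\le\cB(y\od)+\cB(a)+(Ba,y\od)_T\le\cB(y)+CZ^2 .
\]

We insert these bounds into \eqref{eq:mult}, and estimate $|U|_T^2$ and
$\sigma\cB(y)$ by \eqref{eq:test1}. Together with \eqref{eq:Z}, this
yields
\[
\|u(T^-)\|^2+X^2\le C(Z^2+\cD X+\cD^2)\le Cc_0X^2+C\cD X+C\cD^2 .
\]
For small $c_0$ we conclude that $\|u(T^-)\|+X+Z\le C\cD$. The same
argument applies with any $t_n\le T$ in place of $T$, and \eqref{eq:Q}
finishes the proof.
\end{proof}

We next show that the error is the image under $F^{r-1}$ of a stable
quantity. Let $U[f_h]$ and $U^*[f_h]$ be the solutions of \eqref{eq:sub}
with \eqref{eq:tc} and with \eqref{eq:cont}, respectively. The operator
$F$ is invertible on $(0,T)$, so we can define
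\[
\hat U[f_h]:=F^{1-r}\big(U[f_h]-U^*[f_h]\big).
\]
These maps are linear and commute with $\zeta$, hence also with $F$.

For part (b) we need a weight in time. Let $w$ be multiplication by
$\delta(n-1)$ on $I_n$, and let $\ad G:=wG-Gw$. Then $\ad$ obeys the
product rule, $\ad\zeta^n=\delta n\,\zeta^n$, and
\begin{equation}\label{eq:leib}
w^jG=\sum_{i=0}^j\binom ji(\ad^{j-i}G)\,w^i .
\end{equation}
We call $G=\sum_{n\ge0}g_n\zeta^n$, with scalars $g_n$,
\emph{admissible} if $\sum_n(1+\delta n)^l|g_n|\le C_l$ for every $l$,
uniformly in $\delta$. The operators $\zeta$, $L$ and $F$ are admissible.
Sums, products and $\ad$ preserve admissibility. Admissible operators are
bounded in $\|\cdot\|_T$ and $\tn\cdot$, because $\zeta$ is a contraction
in both. From $\tau D=D_0-D_1\zeta$ and \eqref{eq:defect} we obtain
\begin{equation}\label{eq:ad}
\|\ad^lD\|\le C\theta^{-1},\qquad\|\ad^l(BF^r)\|\le C\delta,
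\qquad1\le l\le r.
\end{equation}
These operators commute with $F$.

\begin{lemma}\label{lem:weight}
Let $f_h=\iota u_0+Ff_1$ and $0\le j\le r$. Then
\[
\tn{F^{2j}w^j\hat U[f_h]}\le C\cD_j,\qquad
\cD_j:=\|u_0\|+\theta^{1/2}\|(1+w)^jf_1\|_T .
\]
\end{lemma}

\begin{proof}
Write $a^{[j]}:=F^{2j}w^ja$. Let $U$ be any solution of \eqref{eq:sub} and
\eqref{eq:pert}. By \eqref{eq:leib}, $U^{[j]}$ solves the same equations
with $f_h$ and $\psi$ replaced by
\begin{gather*}
f_h^{[j]}-\sum_{i<j}\binom ji(\ad^{j-i}D)F^{2(j-i)}u^{[i]},\\
\psi^{[j]}-\sigma\sum_{i<j}\binom ji
\big(\ad^{j-i}(BF^r)\big)F^{2(j-i)}y^{[i]} .
\end{gather*}
Every term in the two sums contains the factor $F^2$. By \eqref{eq:ad},
the sums therefore contribute at most
\begin{equation}\label{eq:ind}
C\sum_{i<j}\big(\theta^{-1/2}\|Fu^{[i]}\|_T
+\delta^{1/2}\|Fy^{[i]}\|_T\big)\le C\sum_{i<j}\tn{U^{[i]}}
\end{equation}
to the quantity $\cD$ of Proposition \ref{prop:stab}.

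We apply this first to $U=U[f_h]$ and to $U^*=U^*[f_h]$, for which
$\psi=0$. Since $w\iota=0$, we have $f_h^{[j]}=F(F^{2j-1}w^jFf_1)$ for
$j\ge1$. Moreover $\|w^jFf_1\|_T\le C\|(1+w)^jf_1\|_T$ by \eqref{eq:leib}.
Proposition \ref{prop:stab} and induction on $j$ give
\begin{equation}\label{eq:both}
\tn{U^{[j]}}+\tn{U^{*[j]}}\le C\cD_j .
\end{equation}

The difference $U-U^*$ solves \eqref{eq:sub} and \eqref{eq:pert} with zero
source, $\sigma=(1+\delta)^r$ and $\psi=-\sigma BF^ry^*$. We write
\[
\hat U=(U-U^*)+\check U,\qquad\check U:=F^{1-r}(I-F^{r-1})(U-U^*).
\]
We have $I-F^{r-1}=LG$ with the admissible operator
$G=\sum_{l=0}^{r-2}F^l$. Hence $\check U$ solves the same equations with
zero source and
\[
\psi=-\sigma BFLG\,y^*=-\sigma\delta F^2G\,y^* .
\]
By \eqref{eq:leib},
\[
\psi^{[j]}=-\sigma\delta\sum_{i=0}^j\binom ji
F^{2(j-i)}\big(\ad^{j-i}(F^2G)\big)\,y^{*[i]} .
\]
Again every term contains $F^2$. Thus $\psi^{[j]}=\delta F\psi_1$ with
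$\delta^{1/2}\|\psi_1\|_T\le C\sum_{i\le j}\tn{U^{*[i]}}\le C\cD_j$.
Proposition \ref{prop:stab}, \eqref{eq:ind} and induction give
$\tn{\check U^{[j]}}\le C\cD_j$. With \eqref{eq:both} the lemma follows.
\end{proof}

We now return to $f_h=\iota u_0+f$. For part (a) we write
\[
U-U^*=F^{r-1}\hat U[\iota u_0]+\hat U[F(F^{r-2}f)].
\]
Lemma \ref{lem:weight} with $j=0$ gives
$\tn{U-U^*}\le C(\|u_0\|+\theta^{1/2}\|F^{r-2}f\|_T)$. The extension of
$f\in\mathcal H^m$ by zero belongs to $H^m(-\infty,T;L^2(\Omega))$, and
the $L^2$ projection commutes with $\zeta$. Since $F=\delta^{-1}LB$ and
$m\le r-2$,
\[
\|F^{r-2}f\|_T\le\delta^{-m}\|B^mf\|_T\le\theta^m\|\partial_t^mf\|_T .
\]
This proves (a).

For part (b) we write instead
$U-U^*=F^{r-1}\hat U[\iota u_0]+F^{r-2}\hat U[Ff]$. Let
$l\in\{r-2,r-1\}$, so that $l\ge2m$. By the product rule, $\ad^{m-i}F^l$
is $F^{l-m+i}$ times an admissible operator, and $l-m+i\ge2i$ for
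$i\le m$. So \eqref{eq:leib} gives $w^mF^l=\sum_{i\le m}G_iF^{2i}w^i$ with
admissible $G_i$. Lemma \ref{lem:weight} then yields
\begin{equation}\label{eq:decay}
\tn{w^m(U-U^*)}\le C\big(\|u_0\|+\theta^{1/2}\|(1+w)^mf\|_T\big).
\end{equation}
On $I_N$ we have $w\ge T/(2\theta)$, which proves (b) for $f=0$.

It remains to treat $u_0=0$. Let $\kappa(t)$ be a smooth cutoff that is
zero for $t\le T/4$ and one for $t\ge T/2$, with
$|\kappa^{(j)}|\le CT^{-j}$. Part (a) bounds the contribution of
$\kappa f$ by the right-hand side of (b). We cut $(1-\kappa)f$ into at
most $T/\theta$ pieces $f^{(l)}$, supported on disjoint blocks of
$\lceil1/\delta\rceil$ steps that start before $T/2$. For each piece we
move the origin of time to the start of its block. Then $w\le1$ on the
block, and $w\ge T/(4\theta)$ on the last step. By \eqref{eq:decay}, the
pieces together contribute at most
\[
C(\theta/T)^m\,\theta^{1/2}\sum_l\|f^{(l)}\|_T
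\le C(\theta/T)^m\,T^{1/2}\|f\|_T
\]
to the error at time $T$. Theorem \ref{thm:main} is proved. \qed

\subsection{Optimality among local methods}
We construct a smooth solution that is large in a region which no message
about its source can reach in time.

\medskip
\emph{Proof of Theorem \ref{thm:lower}.}
Solve the heat equation on $\mathbb R^d\times(0,1]$ with zero initial
value and a nonzero, nonnegative source in
$C_c^\infty(\{|x|<1\}\times(0,1))$. Multiply the solution by a smooth
function of $x$ that is one for $|x|\le6$ and is compactly supported in
$\{|x|<7\}$. Call the result $\phi_0$, and extend it by zero to $t<0$. It
is smooth, $\phi_0(x,1)>0$ for $|x|\le6$, and $(\partial_t-\Delta)\phi_0$
vanishes for $1\le|x|\le6$.

Choose $x_0$ and $s_\Omega\le1$ such that $\Omega$ contains the ball of
radius $7s_\Omega$ around $x_0$. Set
\[
s_*:=\min\Big\{\frac\tau{n_eH},\sqrt T,s_\Omega\Big\},\qquad
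n_0:=\lfloor s_*^2/\tau\rfloor,\qquad s:=\sqrt{n_0\tau}.
\]
The assumptions give $\tau/s_*^2\le c_1/s_\Omega^2$. For small $c_1$ we
therefore have $s_*/2\le s\le s_*$ and $h^2\le\tau\le Cc_1s^2$. Define
\begin{equation}\label{eq:phi}
\phi(x,t):=\phi_0\Big(\frac{x-x_0}s,\frac{t-T+s^2}{s^2}\Big),\qquad
f:=(\partial_t-\Delta)\phi ,
\end{equation}
and let $A:=\{3s<|x-x_0|<4s\}$. Then $f\in\mathcal H^m$, and by scaling
\[
\|\partial_t^mf\|_T=Cs^{d/2-2m-1},\qquad
\|\phi(T)\|_{L^2(A)}=cs^{d/2}.
\]
In Appendix \ref{sec:app} we verify that the fully implicit solution for
this source satisfies
\begin{equation}\label{eq:mono}
\|u^*(T^-)-\phi(T)\|\le C\big(h/s+\tau/s^2\big)s^{d/2}.
\end{equation}
Hence $\|u^*(T^-)\|_{L^2(A)}\ge cs^{d/2}$ if $c_1$ is small enough.

The source is zero before the last $n_0$ steps, and these steps contain at
most $n_en_0$ rounds of communication. A chain of $n_en_0+1$ touching
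subdomains has diameter at most
\[
(n_en_0+1)H\le2n_eHs^2/\tau\le2s .
\]
But $f$ vanishes within distance $2s$ of every point of $A$. A local
method thus returns the same function on $A$ for the sources $f$ and $-f$,
whereas the fully implicit solutions are $u^*$ and $-u^*$. For one of the
two sources the error is at least $\|u^*(T^-)\|_{L^2(A)}$. The same
argument applies to $\pm f/\|\partial_t^mf\|_T$, and gives
$e_m\ge cs^{2m+1}$. \qed

\medskip
\emph{Proof of Corollary \ref{cor:limit}.}
Here $\chi$ is bounded, so Theorem \ref{thm:main}(a) gives
\[
e_m\le C\big(\tau^{m+1/2}+(\tau/H)^{2m+1}\big).
\]
For small $\tau$, Theorem \ref{thm:lower} shows that either
$\tau<c_1^{-1}(n_eH)^2$ or $e_m\ge c\min\{\tau/H,1\}^{2m+1}$. This proves
(i) and (ii). For (iii), let $a=(2m+1)/(2m+1-\varrho)\in(1,2]$. The
relation $(\tau/H)^{2m+1}=O(\tau^\varrho)$ is equivalent to
$\tau=O(H^a)$. Moreover $\tau^{m+1/2}=O(\tau^\varrho)$, and $\tau=O(H^2)$
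implies $\tau=O(H^a)$. Both directions of (iii) follow. \qed

\section{Conclusion}

For the heat equation under weak scaling, we determined the best accuracy
that can be reached with a bounded number of neighbor exchanges per time
step. One Robin solve per step attains it. The familiar condition
$\tau=O(H^2)$ can be relaxed to $\tau\le H^{1+\varepsilon}$ without loss
of order if the source is smooth enough in time. If $\tau/H$ stays bounded
away from zero, then so does the worst-case error of every such method,
and more exchanges or global communication are needed.

The lower bound does not show that the factor $\chi$ is necessary. In
particular, we have not optimized the dependence on $k$, and in three
dimensions we only obtain $\chi\le k^2H/h$. Our results are asymptotic. We
have not computed the largest admissible $c_0$ or performed numerical
experiments, and both are natural next steps.

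\appendix
\section{Proof of the remaining estimates}\label{sec:app}

We prove Lemma \ref{lem:interface} and \eqref{eq:mono}. A bar denotes
elementwise means. We start with a standard averaging construction, cf.\
\cite{brenner}.

\begin{lemma}\label{lem:avg}
For every $U=(u,\lambda)\in V_h\times\Lambda$ there is
$\tilde u\in\prod_iH^1(\Omega_i)$ with $\|\tilde u\|\le C\|u\|$ and
\[
\|\nabla\tilde u\|^2+h^{-2}\big(\|u-\bar u\|^2+\|\bar u-\tilde u\|^2\big)
+h^{-1}\sum_i\|\lambda_i-\tilde u_i\|^2_{\Gamma_i}\le C|U|^2 .
\]
\end{lemma}

\begin{proof}
On every element $K$ we have
$\|u-\bar u\|_K^2+h\|u-\bar u\|_{\partial K}^2\le Ch^2\|\nabla u\|_K^2$.
Since $h^{-1}\le C\mu$, it follows from \eqref{eq:coer} that
\[
h^{-1}\sum_i\big(\|\jump{\bar u}\|^2_{\mathcal E_i^0}
+\|\bar u_i-\lambda_i\|^2_{\Gamma_i}\big)\le C|U|^2 .
\]
Let $\tilde u_i$ be continuous and piecewise linear on $\mathcal T_i$. Its
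value at a vertex is the average of $\bar u$ over the elements of
$\mathcal T_i$ that contain this vertex. These elements are connected
through faces, because $\Omega_i$ is a bi-Lipschitz image of a ball. On
each of them, $\tilde u_i-\bar u$ at the vertex is therefore bounded by a
sum of boundedly many neighboring jumps of $\bar u$. The estimates follow
by scaling.
\end{proof}

\subsection*{The Robin condition}
Since $\ell\le H$, the trace inequality
\begin{equation}\label{eq:trace}
\|v\|^2_{\partial\Omega_i}\le
C\big(\ell^{-1}\|v\|^2_{\Omega_i}+\ell\|\nabla v\|^2_{\Omega_i}\big)
\end{equation}
carries over from the unit ball. We apply it to $\tilde u$ and use
$h\le\ell$ to obtain $\ell\|\lambda\|^2\le C(\|u\|^2+\ell^2|U|^2)$. Now
$\delta p=c_0\ell/\theta$ and $\ell^2\le\tau\le\theta$, so
\begin{equation}\label{eq:A1R}
\delta p\|\lambda\|^2\le Cc_0\big(\theta^{-1}\|u\|^2+|U|^2\big).
\end{equation}
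This holds for both choices of $\chi$. By \eqref{eq:par}, so do the
relations
\begin{equation}\label{eq:rel}
\delta\chi=c_0^2\ell^2/\tau\le c_0^2,\qquad\delta\chi/(p\ell)=c_0 .
\end{equation}
For (R), inequality \eqref{eq:A1R} is \eqref{eq:A1}. Inequality
\eqref{eq:A2} follows from \eqref{eq:flux}, because
$\delta\mu/p=\alpha c_0$.

\subsection*{The multilevel condition}
We first prove \eqref{eq:A1}. The deviation of a function from its mean on
an arc can be written as a double integral over that arc. Hence
\begin{align*}
\sum_{j=0}^J\ell_j^{-1}\|(I-Q_j)\tilde u_i\|^2_{\Gamma_i}
&\le C\sum_{j=0}^J\ell_j^{-2}
\iint_{x,x'\in\partial\Omega_i,\ |x-x'|\le C\ell_j}
|\tilde u_i(x)-\tilde u_i(x')|^2\\
&\le C|\tilde u_i|^2_{H^{1/2}(\partial\Omega_i)}
\le C\|\nabla\tilde u_i\|^2_{\Omega_i}.
\end{align*}
Since $\sum_{j\le J}\ell_j^{-1}\le C/h$, Lemma \ref{lem:avg} gives
$\sum_{j\le J}\ell_j^{-1}\|(I-Q_j)\lambda\|^2\le C|U|^2$. Therefore
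\[
\delta\|P^{1/2}\lambda\|^2\le\delta p\|\lambda\|^2+C\delta(J+1)|U|^2 ,
\]
and \eqref{eq:A1} follows from \eqref{eq:A1R} and \eqref{eq:rel}.

For \eqref{eq:A2} we use piecewise constant test functions. Let
$v\in\prod_iH^1(\Omega_i)$ vanish on $\partial\Omega$, and let
$V=(\bar v,Q_Jv)$. The elementwise estimate used in Lemma \ref{lem:avg}
gives $|V|^2\le C\mu h\|\nabla v\|^2$. So \eqref{eq:sub} implies, for
almost every $t$,
\begin{equation}\label{eq:weak}
|(q,Q_Jv)-(Du-f_h,\bar v)|\le Ck\,|U|\,\|\nabla v\| .
\end{equation}

\emph{Step 1: the time derivative.} We claim that
\begin{equation}\label{eq:Du}
\ell\,\|Du-f_h\|_T\le C\big(k|U|_T+\tau^{1/2}\|f_h\|_T\big).
\end{equation}
Fix $t$, let $a=Du$, and let $\tilde a$ be the function that Lemma
\ref{lem:avg} associates with $DU$. On $\Omega_i$ put
$v=\kappa\tilde a$, where
$\kappa=\min\{1,\dist(\cdot,\partial\Omega_i)/(\epsilon\ell)\}$. The
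inequality \eqref{eq:trace} also holds on the images of concentric circles
near the boundary of the unit disc. Integrating over these circles gives,
for small $\epsilon$,
\[
\|\tilde a\|^2-(\tilde a,v)=\int_\Omega(1-\kappa)\tilde a^2
\le C\epsilon\big(\|\tilde a\|^2+\ell^2\|\nabla\tilde a\|^2\big).
\]
We fix $\epsilon$ so that $C\epsilon\le\frac12$. Then
$\|v\|\le\|\tilde a\|$ and
$\|\nabla v\|\le C(\ell^{-1}\|\tilde a\|+|DU|)$. Next,
\[
(\tilde a,v)=(a,\bar v)+(\tilde a-\bar a,v),\qquad
\|\tilde a-\bar a\|\le C\ell\,|DU| .
\]
Since $v$ vanishes on every $\partial\Omega_i$, inequality \eqref{eq:weak}
bounds $(a,\bar v)$ by $\|f_h\|\|v\|+Ck|U|\|\nabla v\|$. Altogether,
\[
\|\tilde a\|^2\le C\big(\|f_h\|+k\ell^{-1}|U|+\ell|DU|\big)
\big(\|\tilde a\|+\ell|DU|\big).
\]
It follows that $\|a\|\le C(\|f_h\|+k\ell^{-1}|U|+\ell|DU|)$. We integrate
in time, and use $|DU|_T\le C\tau^{-1}|U|_T$ and $\ell^2\le\tau$. This
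proves \eqref{eq:Du}.

\emph{Step 2: the flux on each level.} We claim that
\begin{equation}\label{eq:level}
\ell_j\|Q_jq\|_T^2\le C\chi\big(|U|_T^2+\tau\|f_h\|_T^2\big),
\qquad0\le j\le J+1 .
\end{equation}
For $j=J+1$ this follows from \eqref{eq:flux}. Let $j\le J$, and let
$\omega\subset\Gamma_i$ be an arc of level $j$. With
$d_0=\dist(\cdot,\omega)$ and
$d_1=\dist(\cdot,\partial\Omega_i\setminus\omega)$, define on $\Omega_i$
\[
v_\omega:=\Big(1-\frac{d_0}{\ell_j}\Big)_+\frac{d_1}{d_0+d_1+h}.
\]
This function vanishes on $\partial\Omega_i\setminus\omega$. Two points of
$\partial\Omega_i$ are joined by a boundary arc whose length is comparable
to their distance. Hence $d_0+d_1\ge c\,d_\omega$, where $d_\omega$ is the
distance to the endpoints of $\omega$. It follows that
$|\nabla v_\omega|\le\ell_j^{-1}+C/(d_\omega+h)$, and that
$0\le1-v_\omega\le Ch/(d_\omega+h)$ on $\omega$. The support of $v_\omega$
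has diameter at most $C\ell_j$, so
\[
\|\nabla v_\omega\|^2\le C(J+1),\qquad\|v_\omega\|^2\le C\ell_j^2,\qquad
\|1-v_\omega\|^2_{L^2(\omega)}\le Ch .
\]
Let $\varphi=Q_jq$. In each subdomain put
$v=\sum_\omega\varphi_i|_\omega\,v_\omega$. The supports have bounded
overlap, and therefore
\[
\frac{\|\nabla v\|^2}{J+1}+\frac{\|v\|^2}{\ell_j^2}
+\frac{\|\varphi-Q_Jv\|^2}{h}\le\frac C{\ell_j}\|\varphi\|^2 .
\]
By \eqref{eq:flux} and \eqref{eq:weak},
\[
\|\varphi\|^2=(q,\varphi-Q_Jv)+(q,Q_Jv)
\le C\ell_j^{-1/2}\|\varphi\|
\big(\chi^{1/2}|U|+\ell_j\|Du-f_h\|\big).
\]
Now \eqref{eq:level} follows from \eqref{eq:Du}.

\emph{Step 3: summation.} By the definition of $P$ and \eqref{eq:level},
\begin{align*}
\|P^{-1/2}q\|_T^2
&\le\frac1p\|Q_0q\|_T^2+\frac1{J+1}\sum_{j=0}^J\ell_j\|Q_{j+1}q\|_T^2\\
&\le C\chi\Big(\frac1{p\ell}+1\Big)\big(|U|_T^2+\tau\|f_h\|_T^2\big).
\end{align*}
Multiplying by $\delta$ and using \eqref{eq:rel} gives \eqref{eq:A2}.
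Lemma \ref{lem:interface} is proved.

\subsection*{The estimate \eqref{eq:mono}}
Both $\phi$ and $U^*$ vanish before time $T-s^2$, so we may assume
$T=s^2$. Let $\phi_I$ be the continuous piecewise linear interpolant of
$\phi$ in space. Let $\Phi$ and $\Phi_I$ be the pairs formed by $\phi$ and
$\phi_I$ with their traces. Let $\pi$ be the projection in time onto
degree $\nu$ that preserves the values at $t_n^-$ and the moments of
degree less than $\nu$ on each $I_n$. Integration by parts shows that
$D\pi\phi_I$ is the $L^2$ projection of $\partial_t\phi_I$. It also shows
that $b(\Phi,V)=(-\Delta\phi,v)$ if $\varphi\od=0$.

Let $E:=U^*-\pi\Phi_I$, with first component $e$. For discrete $V$ with
$\varphi\od=0$ we obtain
\begin{align*}
(De,v)_T+b(E,V)_T
&=(\partial_t(\phi-\phi_I),v)_T+b(\Phi-\Phi_I,V)_T\\
&\qquad+b(\Phi_I-\pi\Phi_I,V)_T .
\end{align*}
The function $\phi-\phi_I$ is continuous and vanishes on
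$\partial\Omega$, so only its gradient enters $b(\Phi-\Phi_I,V)$.
Interpolation estimates and the inverse trace inequality bound this term
by $Ch\|\nabla^2\phi\|_T|V|_T$, uniformly in $k$. The last term is at most
$C\tau\|\nabla\partial_t\phi_I\|_T|V|_T$. Moreover
$\|\partial_t(\phi-\phi_I)\|_T\le Ch^2\|\nabla^2\partial_t\phi\|_T$. With
the scaling \eqref{eq:phi} and $h\le s$, we find
\begin{equation}\label{eq:cons}
|(De,v)_T+b(E,V)_T|\le C\epsilon_s\big(s^{-1}\|v\|_T+|V|_T\big),
\end{equation}
where $\epsilon_s:=(h/s+\tau/s^2)s^{d/2}$.

Since $D^{-1}=\tau B^{-1}Y$ and $\|B^{-1}\|\le n_0$, we have
$\|D^{-1}\|\le Cs^2$. Taking $V=(D^{-1})^\top E$ in \eqref{eq:cons}
therefore gives $s^{-1}\|e\|_T\le C(|E|_T+\epsilon_s)$. Taking $V=E$ and
using \eqref{eq:D} then gives
\[
\|e(T^-)\|^2+|E|_T^2\le C\epsilon_s\big(|E|_T+\epsilon_s\big).
\]
Hence $\|e(T^-)\|\le C\epsilon_s$. Since also
$\|(\phi-\phi_I)(T)\|\le C\epsilon_s$, this proves \eqref{eq:mono}.

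\begin{thebibliography}{99}

\bibitem{blr} H. Blum, S. Lisky, and R. Rannacher, \emph{A domain
splitting algorithm for parabolic problems}, Computing \textbf{49} (1992),
11--23.

\bibitem{brenner} S. C. Brenner, \emph{Poincar\'e--Friedrichs inequalities
for piecewise $H^1$ functions}, SIAM J. Numer. Anal. \textbf{41} (2003),
306--324.

\bibitem{brown} R. G. Brown, \emph{Smoothing, forecasting and prediction
of discrete time series}, Prentice-Hall, 1963.

\bibitem{burman1} E. Burman, R. Durst, M. A. Fern\'andez, and J. Guzm\'an,
\emph{Loosely coupled, non-iterative time-splitting scheme based on
Robin--Robin coupling: unified analysis for parabolic/parabolic and
parabolic/hyperbolic problems}, J. Numer. Math. \textbf{31} (2023),
59--77.

\bibitem{burman2} E. Burman, R. Durst, M. A. Fern\'andez, J. Guzm\'an, and
S. Liu, \emph{A second-order correction method for loosely coupled
discretizations applied to parabolic-parabolic interface problems},
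arXiv:2404.01599.

\bibitem{cai} X.-C. Cai, \emph{Additive Schwarz algorithms for parabolic
convection-diffusion equations}, Numer. Math. \textbf{60} (1991), 41--61.

\bibitem{ciaramella} G. Ciaramella and L. Mechelli, \emph{On the effect of
boundary conditions on the scalability of Schwarz methods},
arXiv:2103.14848.

\bibitem{claeys} X. Claeys and E. Parolin, \emph{Robust treatment of cross
points in optimized Schwarz methods}, arXiv:2003.06657.

\bibitem{cfl} R. Courant, K. Friedrichs, and H. Lewy, \emph{\"Uber die
partiellen Differenzengleichungen der mathematischen Physik}, Math. Ann.
\textbf{100} (1928), 32--74.

\bibitem{dawson} C. N. Dawson and T. F. Dupont, \emph{Explicit/implicit
conservative Galerkin domain decomposition procedures for parabolic
problems}, Math. Comp. \textbf{58} (1992), 21--34.

\bibitem{dryjatu} M. Dryja and X. Tu, \emph{A domain decomposition
discretization of parabolic problems}, Numer. Math. \textbf{107} (2007),
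625--640.

\bibitem{dufort} E. C. Du Fort and S. P. Frankel, \emph{Stability
conditions in the numerical treatment of parabolic differential
equations}, Math. Tables Aids Comput. \textbf{7} (1953), 135--152.

\bibitem{engstrom} E. Engstr\"om and E. Hansen, \emph{Time-dependent
Steklov--Poincar\'e operators and space-time Robin--Robin decomposition
for the heat equation}, arXiv:2210.13868.

\bibitem{gander} M. J. Gander, \emph{Optimized Schwarz methods}, SIAM J.
Numer. Anal. \textbf{44} (2006), 699--731.

\bibitem{GH} M. J. Gander and S. Hajian, \emph{Analysis of Schwarz methods
for a hybridizable discontinuous Galerkin discretization: the many
subdomain case}, arXiv:1603.04073.

\bibitem{lions} P.-L. Lions, \emph{On the Schwarz alternating method III:
a variant for nonoverlapping subdomains}, Third International Symposium on
Domain Decomposition Methods for Partial Differential Equations, SIAM,
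1990, pp.~202--223.

\bibitem{oswald} P. Oswald, \emph{Multilevel norms for $H^{-1/2}$},
Computing \textbf{61} (1998), 235--255.

\bibitem{qinxu} L. Qin and X. Xu, \emph{Optimized Schwarz methods with
Robin transmission conditions for parabolic problems}, SIAM J. Sci.
Comput. \textbf{31} (2008), 608--623.

\bibitem{thomee} V. Thom\'ee, \emph{Galerkin finite element methods for
parabolic problems}, 2nd ed., Springer, 2006.

\bibitem{zames} G. Zames and P. L. Falb, \emph{Stability conditions for
systems with monotone and slope-restricted nonlinearities}, SIAM J.
Control \textbf{6} (1968), 89--108.

\end{thebibliography}
\end{document}
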